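\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal B}

\begin{document}

\title[SVD in Sobolev spaces and geometric means]
{Singular Value Decomposition in Sobolev Spaces:\\
Error Bounds by Geometric Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sobolev space $H^1$ on a product of $d$ bounded intervals is an
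intersection of Hilbert tensor spaces, each with its own singular value
decomposition (SVD). Ali and Nouy estimated the $H^1$-error of a low-rank
approximation by the singular values in these spaces. Their estimate needs
second derivatives and boundary conditions. Its constant depends on the
function, grows with the rank and is exponential in $d$.

We estimate the best low-rank approximation error of an arbitrary
$H^1$-function by the running geometric means of its singular values. For
$d=2$ the constant is one. In the worst case over functions with prescribed
positive bounds on the singular values, this estimate is optimal up to
absolute factors in rank and error, and its analogue for injective norms is
exact. For instance, the bounds $e^{-ck}$ give the worst-case error
$e^{-(c/4+o(1))r}$ at rank $r$. For the Tucker format we obtain a constant of
order $\sqrt d$, using four times the rank and a second family of singular
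values, which cannot be omitted. With the assumptions, rank and subspaces of
Ali and Nouy, we also show that passing to the $H^1$-orthogonal projection
turns their product of regularity factors into a sum.
\end{abstract}

\maketitle

\section{Introduction}

Equip the tensor product of two Hilbert spaces with its canonical norm. Every
element then has a \emph{singular value decomposition (SVD)}
$u=\sum_k\sigma_k\psi_k\otimes\phi_k$, and its distance to the tensors of rank
at most $r$ is
\[
    \sigma_{r+1}\qquad\text{and}\qquad\Big(\sum_{k>r}\sigma_k^2\Big)^{1/2}
\]
in the injective (operator) norm and in the canonical norm, respectively. We
ask what becomes of these formulas in $H^1$, whose norm is not canonical.

Throughout, $\Omega=\Omega_1\times\dots\times\Omega_d$ is a product of
$d\geq2$ bounded open intervals, $\Omega_{j^c}=\prod_{l\neq j}\Omega_l$, all
spaces are real, and $\|\cdot\|_m$ is the $H^m$-norm. We have
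\[
    H^1(\Omega)=\bigcap_{j=1}^dH^{e_j},\qquad
    H^{e_j}:=H^1(\Omega_j)\otimes L^2(\Omega_{j^c}),\qquad
    \|v\|_{e_j}^2=\|v\|_0^2+\|\partial_jv\|_0^2.
\]
For $d=2$ these spaces are also written $H^{(1,0)}$ and $H^{(0,1)}$. Let
$\sigma^j_k=\sigma^j_k(u)$ be the singular values of $u$ in $H^{e_j}$ and
$\eps_j(r)^2:=\sum_{k>r}(\sigma_k^j)^2$. The best error in the Tucker format is
\[
    E_r(u):=\inf\big\{\|u-v\|_1:\ v\in V_1\otimes\dots\otimes V_d,\
    V_j\subset H^1(\Omega_j),\ \dim V_j\leq r\big\}.
\]
For $d=2$ this is the best error of rank $r$. The infimum is attained
\cite[Theorem 3.3]{AN1}.

Let $B^j_r\subset H^1(\Omega_j)$ be spanned by the left singular functions in
$H^{e_j}$ that belong to the nonzero values among
$\sigma^j_1,\dots,\sigma^j_r$. Let $P^j_r$ be the $H^1(\Omega_j)$-orthogonal
projection onto $B^j_r$. An operator in one variable and its tensor product
with identities are denoted by the same symbol. Ali and Nouy proved the
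following.

\begin{theorem}[{\cite[Theorems 2.6 and 2.7]{AN2}}]\label{thm:AN}
Let $u\in H^1(\Omega)$ satisfy $\partial_j^2u\in L^2(\Omega)$ for all $j$ and
homogeneous Dirichlet or Neumann conditions. Put
$C_j(r):=\sup_{v\in B_r^j}\frac{\|v\|_1}{\|v\|_0}
\sup_{v\in B_r^j}\frac{\|v\|_2}{\|v\|_1}$. Then
\begin{equation}\label{eq:AN}
    \Big\|u-\prod_{j=1}^dP^j_ru\Big\|_1^2\leq\sum_{j=1}^d
    \Big[\sum_{i=1}^d(2r^2)^{i-1}\prod_{l\in I^j_i}C_l(r)^2\Big]\eps_j(r)^2
\end{equation}
for any chains $I^j_1\subset\dots\subset I^j_d=\{1,\dots,d\}\setminus\{j\}$
with $\#I^j_i=i-1$.
\end{theorem}

The factors $C_j(r)$ are not controlled by the singular values. Hence
\eqref{eq:AN} yields no convergence rate from their decay alone, however fast
it is. We show that the $H^1$-error is governed by the geometric means
\[
    g_k(s):=(s_1s_2\cdots s_k)^{1/k}.
\]
For $d=2$, let $\gamma_1\geq\gamma_2\geq\dots$ be the sorted union of the
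sequences $\{g_k(\sigma^1)\}_k$ and $\{g_k(\sigma^2)\}_k$. Theorem
\ref{thm:two} gives, for every $u\in H^1(\Omega)$,
\begin{equation}\label{eq:intro2}
    E_r(u)^2\leq r\gamma_{r+1}^2+\sum_{k>r}\gamma_k^2.
\end{equation}
It also gives the bound $\gamma_{r+1}$ in the two injective norms
simultaneously. If positive, square summable bounds on the singular values are
prescribed, the latter is the exact worst-case error, and \eqref{eq:intro2} is
optimal up to absolute factors in rank and error (Theorem \ref{thm:sharp}).
For exponential and stretched exponential decay this determines the exact
constant in the exponent (Corollary \ref{cor:exp}).

For general $d$ we also use the singular values $\bar\sigma^j_k$ of $u$ in
$L^2(\Omega_j)\otimes H^1(\Omega_{j^c})$, with tails
$\bar\eps_j(r)^2:=\sum_{k>r}(\bar\sigma^j_k)^2$. With
$s_k:=\max_j\max\{\sigma^j_k,\bar\sigma^j_k\}$, Theorem \ref{thm:tucker} gives,
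again for every $u\in H^1(\Omega)$,
\begin{equation}\label{eq:introd}
    E_{4r}(u)\leq9\sqrt{dr}\,g_r(s)+
    \Big(\sum_{j=1}^d\big[\eps_j(r)^2+\bar\eps_j(r)^2\big]\Big)^{1/2}.
\end{equation}
The approximations behind \eqref{eq:intro2} and \eqref{eq:introd} use new
subspaces. If one keeps the spaces $B^j_r$ and the assumptions of Theorem
\ref{thm:AN}, the $H^1(\Omega)$-orthogonal projection onto
$\bigotimes_jB^j_r$ satisfies \eqref{eq:AN} with the bracket reduced to
$1+2\sum_{l\neq j}C_l(r)^2$ (Theorem \ref{thm:same}). The projection has to be
changed, since for $\prod_jP^j_r$ exponential growth in $d$ does occur (Example
\ref{ex:product}).

We know of no published improvement of Theorem \ref{thm:AN}. The $L^2$-SVD
preserves regularity \cite{U}, and its $H^1$-error is analyzed in \cite{AN1} in
terms of the $H^1$-norms of the singular functions. In \cite{BD}, $H^1$-errors
are controlled by rescaling with exponential sums, at a cost in rank that
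depends on the active scales. Our main lemma combines ideas from other areas.
Selecting a direction whenever an accumulated residual reaches a threshold is
the rule of online principal component analysis \cite{KL}. Our vectors span a
tangential rational Krylov space, as in \cite{DSZ}. The count of selected
directions by a triangular determinant follows the analysis of greedy reduced
bases in \cite{DPW}. The lower bounds use the converse of Weyl's inequalities
\cite{Horn,JHL}. They relate our problem to approximation within triangular
matrices, which was studied for Schatten norms in \cite{P}.

Section \ref{sec:two} contains the main lemma and the case $d=2$. Section
\ref{sec:d} treats the Tucker format. Section \ref{sec:worst} constructs
worst-case examples, with one proof deferred to Appendix \ref{sec:app}.
Section \ref{sec:concl} lists what remains open.

\section{Low-Rank Approximation in $H^{(1,0)}\cap H^{(0,1)}$}\label{sec:two}

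We begin with a reduction that applies to every $d$. Let $\chi_n$, $n\geq0$, be
the $L^2$-normalized Neumann eigenfunctions (cosines) of an interval. They form
an orthogonal basis of both $L^2$ and $H^1$, with $\|\chi_n\|_1\sim n+1$. Their
tensor products form an orthogonal basis of $H^1(\Omega)$. A \emph{cosine
projection}, which keeps a subset of the $\chi_n$ in each variable, therefore
increases neither the $H^1$-norm, nor the ranks, nor any $\sigma^j_k$ or
$\bar\sigma^j_k$. The truncated cosine expansions of $u$ converge to $u$ in
$H^1(\Omega)$. So in proving Theorems \ref{thm:two} and \ref{thm:tucker} we may
assume
\begin{equation}\label{eq:finite}
    u\in X_1\otimes\dots\otimes X_d,\qquad X_j\subset H^1(\Omega_j),\quad
    \dim X_j<\infty.
\end{equation}

\subsection{Geometric Means of Singular Values}

If $s$ is non-negative and non-increasing, then $g_k(s)$ is non-increasing and
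$g_k(s)\geq s_k$. Carleman's inequality states that
\begin{equation}\label{eq:carleman}
    \sum_{k\geq1}g_k(s)^2\leq e\sum_{k\geq1}s_k^2.
\end{equation}
The difficulty with $P^j_r$ is that its $L^2$-norm is not controlled. The next
lemma provides a substitute for $\id-P^j_r$ that is an $L^2$-contraction.

\begin{lemma}\label{lem:main}
Let $X$ be a finite dimensional space with two inner products
$\ip\cdot\cdot_a$ and $\ip\cdot\cdot_b$, and let $K$ be a finite dimensional
Euclidean space. Suppose the singular values of $F:K\to(X,\|\cdot\|_b)$ satisfy
$\sigma_k(F)\leq s_k$, where $s$ is non-increasing. Then for every $p\geq0$
there is a linear map $T:X\to X$ such that
\[
    \rank(\id-T)\leq p,\qquad\|T\|_a\leq1,\qquad
    \sigma_k(TF)\leq\min\{g_{p+1}(s),g_k(s)\}\quad(k\geq1),
\]
where the singular values of $TF$ again refer to $\|\cdot\|_b$.
\end{lemma}

\begin{proof}
Put $\gamma:=g_{p+1}(s)$. If $\gamma=0$, then $\rank F\leq p$, and we take the
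$a$-orthogonal projection whose kernel is the range of $F$. Let $\gamma>0$.

\textbf{I.} Define $L$ by $\ip x{x'}_b=\ip{Lx}{x'}_a$. It is self-adjoint and
positive definite for both inner products. The symmetric forms
\[
    Q_t(y,y'):=\ip{t(L+t)^{-1}Fy}{Fy'}_b,\qquad t\geq0,
\]
on $K$ depend continuously on $t$. They satisfy $Q_0=0$ and
$Q_t(y,y)\to\|Fy\|_b^2$ as $t\to\infty$. (The value $Q_t(y,y)$ is the quadratic
$K$-functional of $Fy$ from interpolation theory.)

Start with $K_1:=K$. Given $K_k$, stop if $\|Fy\|_b\leq\gamma\|y\|_K$ for all
$y\in K_k$. Otherwise there is a smallest $t_k>0$ such that the largest
eigenvalue of $Q_{t_k}$ restricted to $K_k$ equals $\gamma^2$. Let
$y_k\in K_k$ be a corresponding unit eigenvector and
$K_{k+1}:=K_k\cap y_k^\perp$. The process stops at some $K_{m+1}$. If $m=0$,
then $T=\id$ has all the required properties, so let $m\geq1$. The $y_k$ are
orthonormal, and $t_1\leq\dots\leq t_m$ because the spaces $K_k$ decrease. Put
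\[
    x_k:=(L+t_k)^{-1}Fy_k,\qquad v_k:=Lx_k,\qquad w_k:=t_kx_k,
\]
so that $Fy_k=v_k+w_k$. The eigenvector equation reads
\begin{equation}\label{eq:eig}
    \ip{w_j}{Fy}_b=t_j\ip{v_j}{Fy}_a=\gamma^2\ip{y_j}y_K,\qquad y\in K_j.
\end{equation}
In particular $v_j\neq0$.

\textbf{II.} Consider the $m\times m$ matrices $D:=\diag(\gamma^2/t_j)$ and
\[
    N_{jk}:=\ip{v_j}{v_k}_a,\qquad M_{jk}:=\ip{x_j}{x_k}_b,\qquad
    \Gamma_{jk}:=\ip{v_j}{Fy_k}_a=N_{jk}+t_kM_{jk}.
\]
By \eqref{eq:eig}, $\Gamma_{jk}=D_{jk}$ for $j\leq k$. Thus $\Gamma$ is lower
triangular and invertible. Since $N$ and $M$ are symmetric and the $t_k$ are
ordered,
\begin{equation}\label{eq:max}
    N_{jk}+\max\{t_j,t_k\}M_{jk}=D_{jk}\qquad\text{for all }j,k.
\end{equation}
Let $\mu_{jk}:=\min\{t_j,t_k\}$, and write $\circ$ for the entrywise product.
Adding $\mu_{jk}M_{jk}$ to \eqref{eq:max}, and multiplying \eqref{eq:max} by
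$\mu_{jk}$, give respectively
\begin{equation}\label{eq:schur}
    \Gamma+\Gamma^\top-N=D+\mu\circ M,\qquad
    \big(\ip{w_j}{w_k}_b\big)_{j,k}=\gamma^2I-\mu\circ N.
\end{equation}
The matrix $\mu$ is the Gram matrix of the indicator functions of the intervals
$(0,t_j)$. By the Schur product theorem, $\mu\circ M$ and $\mu\circ N$ are
positive semidefinite.

\textbf{III.} For $x\in X$ let $\xi\in\mathbb R^m$ solve
$\Gamma\xi=(\ip{v_j}x_a)_j$, and define $Tx:=x-\sum_k\xi_kv_k$. Then
$\rank(\id-T)\leq m$, and the first identity in \eqref{eq:schur} gives
\[
    \|Tx\|_a^2=\|x\|_a^2-\xi^\top(\Gamma+\Gamma^\top-N)\xi\leq\|x\|_a^2.
\]
For $x=Fy_k$, the vector $\xi$ is the $k$-th unit vector, so $TFy_k=w_k$. By
the second identity in \eqref{eq:schur}, $TF$ has norm at most $\gamma$ on
$\lin\{y_1,\dots,y_m\}$. For $y\in K_{m+1}$, equation \eqref{eq:eig} shows that
$TFy=Fy$ and that $Fy$ is $b$-orthogonal to every $w_j$.

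Put $\nu_1=\dots=\nu_m:=\gamma$, and let $\nu_{m+1}\geq\nu_{m+2}\geq\dots$ be
the singular values of $F|_{K_{m+1}}$. By the stopping rule the sequence $\nu$
is non-increasing, and we have shown $\sigma_k(TF)\leq\nu_k\leq\gamma$.

\textbf{IV.} It remains to prove $m\leq p$ and $\nu_n\leq g_n(s)$. For
$j\leq m$ put $z_j:=w_j/\gamma$. Then $\|z_j\|_b<1$, by \eqref{eq:schur} and
$N_{jj}>0$. For $j>m$ with $\nu_j>0$, choose orthonormal singular vectors
$y_j\in K_{m+1}$ and $z_j\in X$ of $F|_{K_{m+1}}$, with $Fy_j=\nu_jz_j$. Let
$\nu_n>0$. By \eqref{eq:eig}, the matrix $(\ip{z_j}{Fy_k}_b)_{j,k\leq n}$ is
lower triangular with diagonal $\nu_1,\dots,\nu_n$. As the $y_k$ are
orthonormal, the Cauchy--Schwarz and Hadamard inequalities give
\[
    \prod_{j\leq n}\nu_j
    =\ip{z_1\wedge\dots\wedge z_n}{Fy_1\wedge\dots\wedge Fy_n}_b
    \leq\prod_{j\leq n}\|z_j\|_b\prod_{j\leq n}s_j.
\]
The left side is positive and $\|z_1\|_b<1$, so $\nu_n<g_n(s)$. For $n=m$ this
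says $g_{p+1}(s)<g_m(s)$, whence $m\leq p$.
\end{proof}

\subsection{$H^1$ Error Bounds}

Let $d=2$, and let $s^1,s^2\in\ell^2$ be non-negative and non-increasing. We
consider the class
\[
    \B(s^1,s^2):=\{u\in H^1(\Omega):\sigma^j_k(u)\leq s^j_k
    \text{ for }j=1,2\text{ and all }k\}.
\]
For a given $u$ one may take $s^j=\sigma^j(u)$. Let
$\gamma_1\geq\gamma_2\geq\dots$ be the sorted union, with multiplicities, of
$\{g_k(s^1)\}_k$ and $\{g_k(s^2)\}_k$. Set
\[
    \Theta_r^2:=r\gamma_{r+1}^2+\sum_{k>r}\gamma_k^2,
\]
which is finite by \eqref{eq:carleman}. Every $n\geq0$ has a \emph{splitting}
$n=p_1+p_2$ such that $\gamma_1,\dots,\gamma_n$ are the numbers $g_k(s^j)$ with
$k\leq p_j$. For such a splitting,
\begin{equation}\label{eq:split}
    g_{p_j+1}(s^j)\leq\gamma_{n+1},\qquad
    \sum_{k>n}\gamma_k^2=\sum_{j=1}^2\sum_{k>p_j}g_k(s^j)^2.
\end{equation}
The larger of the two injective norms is
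$\|v\|_\vee:=\max\{\sigma^1_1(v),\sigma^2_1(v)\}\leq\|v\|_1$. We write
$E_r^\vee(u)$ for the best error of rank $r$ in this norm.

\begin{theorem}\label{thm:two}
For every $u\in\B(s^1,s^2)$ and $r\geq0$,
\[
    E_r^\vee(u)\leq\gamma_{r+1},\qquad E_r(u)\leq\Theta_r.
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:finite} and take a splitting $r=p_1+p_2$. For $j=1,2$, regard
$u$ as an operator from $(X_{3-j},\|\cdot\|_0)$ to $(X_j,\|\cdot\|_1)$. Apply
Lemma \ref{lem:main} with $\|\cdot\|_a=\|\cdot\|_0$, $\|\cdot\|_b=\|\cdot\|_1$,
$s=s^j$ and $p=p_j$ to obtain $T_j$. The function
\[
    v:=(\id-T_1)u+T_1(\id-T_2)u
\]
has rank at most $r$, and $u-v=T_1T_2u$. Since $T_{3-j}$ is an
$L^2$-contraction, it does not increase singular values in $H^{e_j}$. Thus, by
\eqref{eq:split},
\[
    \sigma^j_k(u-v)\leq\sigma^j_k(T_ju)\leq\min\{\gamma_{r+1},g_k(s^j)\}.
\]
The case $k=1$ is the first claim. The second follows from
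\[
    \|u-v\|_1^2\leq\sum_{j=1}^2\|u-v\|_{e_j}^2
    \leq\sum_{j=1}^2\Big(p_j\gamma_{r+1}^2+\sum_{k>p_j}g_k(s^j)^2\Big)
    =\Theta_r^2.\qedhere
\]
\end{proof}

\section{Tucker Approximation in Higher Dimensions}\label{sec:d}

A product of $d$ operators, each of $L^2$-norm larger than one, can produce a
constant exponential in $d$. The next lemma allows us to use only two such
operators at a time. For a parameter $\theta>0$ write
\[
    |v|_j^2:=\theta\|v\|_0^2+\|\partial_jv\|_0^2.
\]

\begin{lemma}\label{lem:glue}
Let $V=V_1\otimes\dots\otimes V_d$ with finite dimensional
$V_j\subset H^1(\Omega_j)$. Given $z_j\in V$ and $z_{jl}=z_{lj}\in V$ for
$j\neq l$, there is $z\in V$ with
\[
    \sum_j|z-z_j|_j^2\leq\sum_j\sum_{l\neq j}|z_{jl}-z_j|_j^2.
\]
\end{lemma}

\begin{proof}
Choose in each $V_j$ a basis that is orthonormal in $L^2$ and orthogonal in
$H^1$. The product basis of $V$ is orthogonal for all the norms $|\cdot|_j$, so
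we can treat one coefficient at a time. Fix a basis element. Let $\omega_j>0$
be its squared $|\cdot|_j$-norm, and let $\zeta_j$, $\zeta_{jl}$ be its
coefficients in $z_j$, $z_{jl}$. Give $z$ the coefficient
$\zeta:=\sum_j\omega_j\zeta_j/\sum_j\omega_j$. Then
\[
    \sum_j\omega_j(\zeta-\zeta_j)^2
    =\sum_{j<l}\frac{\omega_j\omega_l}{\sum_i\omega_i}(\zeta_j-\zeta_l)^2
    \leq\sum_{j<l}\frac{\omega_j\omega_l}{\omega_j+\omega_l}
    (\zeta_j-\zeta_l)^2.
\]
Each term on the right is the minimum over $\xi\in\mathbb R$ of
$\omega_j(\xi-\zeta_j)^2+\omega_l(\xi-\zeta_l)^2$. Insert $\xi=\zeta_{jl}$.
\end{proof}

We also use the standard inequality behind the higher-order SVD (see
\cite[Chapter 10]{HB}). For commuting orthogonal projections $\Pi_l$ in a
Hilbert space,
\begin{equation}\label{eq:hosvd}
    \Big\|v-\prod_l\Pi_lv\Big\|^2\leq\sum_l\|v-\Pi_lv\|^2.
\end{equation}

\subsection{$H^1$ Projections onto the Singular Subspaces}

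We first keep the spaces $B^j_r$ of Theorem \ref{thm:AN}. Let
$\kappa_j:=\sup_v\|P^j_rv\|_1/\|v\|_0$, where $v\neq0$ runs through
$H^1(\Omega_j)$, or through $H^1_0(\Omega_j)$ if $u\in H^1_0(\Omega)$.

\begin{theorem}\label{thm:same}
Let $u\in H^1(\Omega)$, $r\geq1$, and suppose that all $\kappa_j$ are finite.
The $H^1(\Omega)$-orthogonal projection $u_r$ of $u$ onto
$B^1_r\otimes\dots\otimes B^d_r$ satisfies
\begin{equation}\label{eq:same}
    \|u-u_r\|_1^2\leq
    \sum_{j=1}^d\Big[1+\sum_{l\neq j}\kappa_l^2\Big]\eps_j(r)^2.
\end{equation}
Under the assumptions of Theorem \ref{thm:AN}, $\kappa_l^2\leq2C_l(r)^2$.
\end{theorem}

\begin{proof}
By density $P^j_r$ extends to $L^2(\Omega_j)$, and
$\|P^j_rw\|_{e_j}\leq\kappa_j\|w\|_0$ for $w\in L^2(\Omega)$. Let $\Pi_j$ be
the $L^2$-orthogonal projection onto $B^j_r$, and put
\[
    z_j:=P^j_r\prod_{i\neq j}\Pi_iu,\qquad
    z_{jl}:=P^j_rP^l_r\prod_{i\neq j,l}\Pi_iu.
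\]
Then $z_j$ is the $H^{e_j}$-orthogonal projection of $u$ onto
$\bigotimes_iB^i_r$. By orthogonality and \eqref{eq:hosvd},
\[
    \|u-z_j\|_{e_j}^2
    =\eps_j(r)^2+\Big\|P^j_r\Big(u-\prod_{l\neq j}\Pi_lu\Big)\Big\|_{e_j}^2
    \leq\eps_j(r)^2+\kappa_j^2\sum_{l\neq j}\|u-\Pi_lu\|_0^2.
\]
Moreover, $\|z_{jl}-z_j\|_{e_j}\leq\kappa_j\|\Pi_lu-P^l_ru\|_0$ and
\[
    \|u-\Pi_lu\|_0^2+\|\Pi_lu-P^l_ru\|_0^2=\|u-P^l_ru\|_0^2\leq\eps_l(r)^2.
\]
With $z$ from Lemma \ref{lem:glue} for $\theta=1$, we conclude
\[
    \|u-u_r\|_1^2\leq\sum_j\|u-z\|_{e_j}^2
    =\sum_j\big(\|u-z_j\|_{e_j}^2+\|z-z_j\|_{e_j}^2\big)
    \leq\sum_j\Big(\eps_j(r)^2+\kappa_j^2\sum_{l\neq j}\eps_l(r)^2\Big),
\]
which is \eqref{eq:same}.

Under the assumptions of Theorem \ref{thm:AN}, the singular functions lie in
$H^2(\Omega_l)$ and inherit the boundary conditions of $u$. As in
\cite[Lemma 2.4]{AN2}, integration by parts gives, for $\psi=P^l_rv$,
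\[
    \|\psi\|_1^2=\ip v\psi_1=\ip v{\psi-\psi''}_0
    \leq\sqrt2\,\|v\|_0\|\psi\|_2\leq\sqrt2\,C_l(r)\|v\|_0\|\psi\|_1.\qedhere
\]
\end{proof}

Since $C_l(r)\geq1$, the term of index $i\geq2$ in the bracket of \eqref{eq:AN}
is at least $2C_l(r)^2$, where $l$ is the element of
$I^j_i\setminus I^j_{i-1}$. So the bound \eqref{eq:same} never exceeds the
bound \eqref{eq:AN}. The product of the one-dimensional projections does not
satisfy it.

\begin{example}\label{ex:product}
Let $\Omega=(0,\pi)^d$ and $r=1$. The functions $f=(3\chi_0+\chi_5)/\sqrt{10}$
and $w=(3\chi_5-\chi_0)/\sqrt{10}$ are $L^2$-orthonormal, and
$\ip wf_1/\|f\|_1^2=15/7$. Take $u=f^{\otimes d}+\delta w^{\otimes d}$, which
satisfies the assumptions of Theorem \ref{thm:AN}. In each $H^{e_j}$ we have
$uu^*=\ip f\cdot_1f+\delta^2\ip w\cdot_1w$. Hence $P^j_1$ differs by
$O(\delta^2)$ from the $H^1$-orthogonal projection onto $f$, and
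\[
    u-\prod_jP^j_1u
    =\delta\big(w^{\otimes d}-(15/7)^df^{\otimes d}\big)+O(\delta^2).
\]
For small $\delta>0$ this error exceeds $2^d\delta$. On the other hand,
$\|\chi_5\|_1^2=26$ and $B^j_1\subset\lin\{\chi_0,\chi_5\}$ give
$\kappa_j^2\leq26$ and $\eps_j(1)^2\leq26\delta^2$. So \eqref{eq:same} yields
$\|u-u_1\|_1\leq26d\delta$.
\end{example}

\subsection{Bounds without Additional Regularity}

We now remove the factors $\kappa_j$. The norms that define $\sigma^j$ and
$\bar\sigma^j$ are at most $\|\cdot\|_1$, so
\begin{equation}\label{eq:lower}
    E_r(u)\geq\max_j\max\{\eps_j(r),\bar\eps_j(r)\}.
\end{equation}
For $d=2$ we have $\bar\sigma^j=\sigma^{3-j}$. In higher dimensions the second
family carries new information, and it cannot be dropped from
\eqref{eq:introd}.

\begin{example}
Let $d=3$, $r\geq2$, $n=8r$ and
$u=\|\chi_\lambda\|_1^{-1}\chi_\lambda\otimes
n^{-1/2}\sum_{i=1}^n\chi_i\otimes\chi_i$. Then $\sigma^1=(1,0,0,\dots)$, while
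$\|u\|_{e_2}$ and $\|u\|_{e_3}$ tend to zero as $\lambda\to\infty$. So the
right side of \eqref{eq:introd}, formed without the $\bar\sigma^j$, tends to
zero. But $\bar\sigma^2_k\geq n^{-1/2}$ for $k\leq n$, and \eqref{eq:lower}
gives $E_{4r}(u)^2\geq1/2$.
\end{example}

\begin{theorem}\label{thm:tucker}
Let $d\geq2$ and $u\in H^1(\Omega)$. Let $s$ be a non-increasing sequence with
$\sigma^j_k\leq s_k$ and $\bar\sigma^j_k\leq s_k$ for all $j$ and $k$. Then,
for every $r\geq1$,
\[
    E_{4r}(u)\leq9\sqrt{dr}\,g_r(s)+
    \Big(\sum_{j=1}^d\big[\eps_j(r)^2+\bar\eps_j(r)^2\big]\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
\textbf{I.} Assume \eqref{eq:finite}. If $s_r=0$, all Tucker ranks of $u$ are
less than $r$ and there is nothing to prove. Otherwise put
\[
    g:=g_r(s),\qquad\tau:=\sqrt{gs_r}\in[s_r,g],\qquad
    \tilde s_k:=\sqrt2\max\{s_k,\tau\}.
\]
We have $\prod_{k\leq2r}s_k\leq g^rs_r^r=\tau^{2r}$. Also, $\max\{s_k,\tau\}$
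is at most $s_k\tau/s_r$ for $k\leq r$ and equals $\tau$ for $k>r$. Its product
over $k\leq2r$ is therefore at most $(g\tau^2/s_r)^r=g^{2r}$. Thus
\begin{equation}\label{eq:means}
    g_{2r}(s)\leq\tau,\qquad g_{2r}(\tilde s)\leq\sqrt2g.
\end{equation}

Take $\theta=1/d$, so that $\sum_j|v|_j^2=\|v\|_1^2$. On $X_j$ put
$\|x\|_*^2:=\theta\|x\|_0^2+\|x'\|_0^2$. Let $Y_j$ be the space
$\bigotimes_{l\neq j}X_l$ with the $L^2$-norm, and let $\bar Y_j$ be the same
space with the squared norm $\sum_{l\neq j}|\cdot|_l^2$. The tensor $u$ defines
operators
\[
    F_j:Y_j\to(X_j,\|\cdot\|_*),\qquad G_j:\bar Y_j\to(X_j,\|\cdot\|_0),
\]
and for any linear map $R$ on $X_j$,
\begin{equation}\label{eq:HS}
    |Ru|_j^2=\|RF_j\|_{\HS}^2,\qquad
    \sum_{l\neq j}|Ru|_l^2=\|RG_j\|_{\HS}^2.
\end{equation}
Decreasing the norm of a tensor factor does not increase singular values.
Hence $\sigma_k(F_j)\leq\sigma^j_k$ and $\sigma_k(G_j)\leq\bar\sigma^j_k$.

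\textbf{II.} Fix $j$. We apply Lemma \ref{lem:main} twice, with $p=2r-1$.
First take $F=G_j$, $\|\cdot\|_a=\|\cdot\|_*$ and $\|\cdot\|_b=\|\cdot\|_0$. By
\eqref{eq:means} we obtain $T'$ with $\|T'\|_*\leq1$ and $\|T'G_j\|\leq\tau$.
Next exchange the two norms and take
\[
    \tilde F:Y_j\oplus(X_j,\|\cdot\|_*)\to(X_j,\|\cdot\|_*),\qquad
    \tilde F(y,x):=T'F_jy+\tau x.
\]
Since $\tilde F\tilde F^*=(T'F_j)(T'F_j)^*+\tau^2\id$, we have
$\sigma_k(\tilde F)\leq\tilde s_k$. We obtain $T''$ with $\|T''\|_0\leq1$ and
$\|T''\tilde F\|\leq\sqrt2g$. In particular, $\|T''\|_*\leq\sqrt2g/\tau$.

Put $T_j:=T''T'$ and $S_j:=\id-T_j$. Then $\rank S_j\leq4r$ and
\begin{equation}\label{eq:Tj}
    \|T_jF_j\|\leq\sqrt2g,\qquad\|T_jG_j\|\leq\tau,\qquad
    \|S_j\|_*\leq(1+\sqrt2)\,g/\tau.
\end{equation}

\textbf{III.} Let $V_j$ be the range of $S_j$, and $\Pi_j$ the $L^2$-orthogonal
projection onto $V_j$. We claim
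\begin{align}
    \|T_jF_j\|_{\HS}^2&\leq10rg^2+\eps_j(r)^2,\label{eq:a}\\
    \|(\id-\Pi_j)G_j\|_{\HS}^2&\leq rg^2+\bar\eps_j(r)^2,\label{eq:b}\\
    \|(\Pi_j-S_j)G_j\|_{\HS}^2&\leq4r\tau^2.\label{eq:c}
\end{align}
Indeed, $T_jF_j-F_j$ has rank at most $4r$, so
$\sigma_{k+4r}(T_jF_j)\leq\sigma^j_k$. Bounding the first $5r$ singular values
by \eqref{eq:Tj} gives \eqref{eq:a}. The $k$-th singular value of
$(\id-\Pi_j)G_j=(\id-\Pi_j)T_jG_j$ is at most $\min\{\bar\sigma^j_k,\tau\}$,
which gives \eqref{eq:b}. Finally, $(\Pi_j-S_j)G_j=\Pi_jT_jG_j$ has rank at
most $4r$ and norm at most $\tau$.

\textbf{IV.} In $V:=\bigotimes_jV_j$ define
\[
    z_j:=S_j\prod_{i\neq j}\Pi_iu,\qquad
    z_{jl}:=S_jS_l\prod_{i\neq j,l}\Pi_iu.
\]
The projections $\Pi_l$ with $l\neq j$ are orthogonal for $|\cdot|_j$. So the
two terms in
\[
    u-z_j=\Big(u-\prod_{l\neq j}\Pi_lu\Big)+\Big(\prod_{l\neq j}\Pi_l\Big)T_ju
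\]
are orthogonal for this norm. By \eqref{eq:hosvd}, \eqref{eq:HS}, \eqref{eq:a}
and \eqref{eq:b},
\[
    \sum_j|u-z_j|_j^2
    \leq\sum_j\sum_{l\neq j}|u-\Pi_lu|_j^2+\sum_j|T_ju|_j^2
    \leq11drg^2+\sum_j\big[\eps_j(r)^2+\bar\eps_j(r)^2\big].
\]
Moreover, $|z_{jl}-z_j|_j\leq\|S_j\|_*\,|(\Pi_l-S_l)u|_j$. By \eqref{eq:Tj},
\eqref{eq:HS} and \eqref{eq:c}, the element $z\in V$ of Lemma \ref{lem:glue}
satisfies
\[
    \sum_j|z-z_j|_j^2
    \leq(1+\sqrt2)^2\frac{g^2}{\tau^2}\sum_l\|(\Pi_l-S_l)G_l\|_{\HS}^2
    \leq24drg^2.
\]
Since $\|u-z\|_1^2=\sum_j|u-z|_j^2$ and $\sqrt{11}+\sqrt{24}<9$, the triangle
inequality yields the theorem.
\end{proof}

\section{Worst-Case Examples}\label{sec:worst}

To see that the geometric means are necessary, we place triangular matrices on
widely separated frequencies. The $H^1$-norm then forces good approximations to
be almost triangular too. Their error is thus bounded below by diagonal
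entries, which can exceed the corresponding singular values.

\begin{lemma}\label{lem:tri}
Let $d=2$, and let $s^1,s^2\in\ell^2$ be positive and non-increasing. Let
$R^1$, $R^2$ be lower triangular $N\times N$ matrices with
$\sigma_k(R^j)\leq s^j_k$, and let $\delta_1\geq\dots\geq\delta_{2N}$ be the
moduli of their diagonal entries. Then, for $0\leq r<2N$,
\[
    \sup_{u\in\B(s^1,s^2)}E_r^\vee(u)\geq\delta_{r+1},\qquad
    \sup_{u\in\B(s^1,s^2)}E_r(u)^2\geq\sum_{k=r+1}^{2N}\delta_k^2.
\]
\end{lemma}

The proof is given in Appendix \ref{sec:app}. We combine the lemma with the
following case of Horn's theorem \cite{Horn}, known as the geometric mean
decomposition \cite{JHL}. For any $s_1\geq\dots\geq s_p>0$ there is a real
triangular $p\times p$ matrix with these singular values whose diagonal entries
all equal $g_p(s)$.

\begin{theorem}\label{thm:sharp}
Let $d=2$, and let $s^1,s^2\in\ell^2$ be positive and non-increasing. For every
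$r\geq0$,
\[
    \sup_{u\in\B(s^1,s^2)}E_r^\vee(u)=\gamma_{r+1},\qquad
    \max\Big\{\gamma_{r+1},\frac{\Theta_{2r+2}}{\sqrt{2e}}\Big\}
    \leq\sup_{u\in\B(s^1,s^2)}E_r(u)\leq\Theta_r.
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem \ref{thm:two}. Let $N>n>r$ and take a splitting
$n=p_1+p_2$. Let $R^j$ be the direct sum of two blocks. The first, absent if
$p_j=0$, is lower triangular with singular values $s^j_1,\dots,s^j_{p_j}$ and
constant diagonal $g_{p_j}(s^j)\geq\gamma_n$. The second is
$\diag(s^j_{p_j+1},\dots,s^j_N)$, with entries at most $\gamma_n$ by
\eqref{eq:split}. For $n=r+1$, Lemma \ref{lem:tri} gives
$\sup E_r\geq\sup E_r^\vee\geq\gamma_{r+1}$. For general $n$, letting
$N\to\infty$, it gives
\begin{equation}\label{eq:sup}
    \sup E_r^2\geq(n-r)\gamma_n^2+\sum_{j=1}^2\sum_{k>p_j}(s^j_k)^2.
\end{equation}

Let $\hat s^j$ be obtained from $s^j$ by replacing its first $p_j+1$ terms with
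$\gamma_n$. Then $g_k(\hat s^j)=\gamma_n$ for $k\leq p_j$, and
$g_k(\hat s^j)\geq g_k(s^j)$ for $k>p_j$ because
$\gamma_n\geq g_{p_j+1}(s^j)$. By \eqref{eq:split} and \eqref{eq:carleman},
\[
    \Theta_n^2\leq\sum_{j=1}^2\sum_{k\geq1}g_k(\hat s^j)^2
    \leq e\Big[(n+2)\gamma_n^2+\sum_{j=1}^2\sum_{k>p_j}(s^j_k)^2\Big].
\]
For $n=2r+2$ we have $n+2=2(n-r)$, so the bracket is at most twice the right
side of \eqref{eq:sup}.
\end{proof}

For $s_k=k^{-\alpha}$ we have $g_k(s)\leq e^\alpha s_k$, so the geometric means
cost only a constant. For faster decay they change the rate.

\begin{corollary}\label{cor:exp}
Let $\beta,c,c_1,c_2>0$.
\begin{enumerate}
\item[(i)] If $d=2$ and $s^j_k=\exp(-c_jk^\beta)$, then
\[
    \lim_{r\to\infty}r^{-\beta}\log\sup_{u\in\B(s^1,s^2)}E_r(u)
    =-\frac1{1+\beta}\big(c_1^{-1/\beta}+c_2^{-1/\beta}\big)^{-\beta}.
\]
\item[(ii)] There is $C=C(c,\beta)$ such that, for every $d\geq2$ and every
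$u\in H^1(\Omega)$ with $\sigma^j_k,\bar\sigma^j_k\leq\exp(-ck^\beta)$ for all
$j$ and $k$,
\[
    E_{4r}(u)\leq C\sqrt{dr}\exp\Big(-\frac{c\,r^\beta}{1+\beta}\Big),
    \qquad r\geq1.
\]
For each $d\geq2$ and each $C$, this fails if $4r$ is replaced by
$\lfloor\alpha r\rfloor$ with $0<\alpha<2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $\log g_k(s^j)=-(1+o(1))c_jk^\beta/(1+\beta)$. As $x\to\infty$, the
number of $k$ with $\gamma_k\geq e^{-x}$ is therefore
$(1+o(1))((1+\beta)x)^{1/\beta}(c_1^{-1/\beta}+c_2^{-1/\beta})$. Hence
$r^{-\beta}\log\gamma_{r+1}$ has the stated limit, and so has
$r^{-\beta}\log\Theta_r$. Now apply Theorem \ref{thm:sharp}.

(ii) Let $s_k=\exp(-ck^\beta)$. From
$\sum_{k\leq r}k^\beta\geq r^{1+\beta}/(1+\beta)$ we get
$g_r(s)\leq\exp(-cr^\beta/(1+\beta))$. The tail $(\sum_{k>r}s_k^2)^{1/2}$ is at
most a constant times the same exponential. So the bound follows from Theorem
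\ref{thm:tucker}.

For the last claim, let $u\in\B(s,s)$ be a function of two variables and
$\tilde u:=u\otimes\chi_0\otimes\dots\otimes\chi_0$. For $j\leq2$, the
sequences $\sigma^j(\tilde u)$ and $\bar\sigma^j(\tilde u)$ are $\sigma^j(u)$
and $\sigma^{3-j}(u)$. For $j>2$ they have at most one nonzero term, which is
bounded by $\|u\|_1\leq\sqrt2\|s\|_{\ell^2}$. So a fixed multiple of $\tilde u$
satisfies the hypothesis. A cosine projection in the added variables shows
$E_n(\tilde u)\geq E_n(u)$. By (i), the worst-case error at rank
$\lfloor\alpha r\rfloor$ is at least
$\exp(-(1+o(1))(\alpha/2)^\beta cr^\beta/(1+\beta))$, and $(\alpha/2)^\beta<1$.
\end{proof}

In \cite[Section 4]{AN2}, the quantity $(\eps_1(r)^2+\eps_2(r)^2)^{1/2}$ serves
as an estimator of the $H^1$-error and performs well in experiments. It is not
reliable in general. For $s^1_k=s^2_k=e^{-ck}$ it is $O(e^{-cr})$ on all of
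$\B(s^1,s^2)$, whereas the worst-case error on this class is
$e^{-(c/4+o(1))r}$. The guaranteed bound $\Theta_r$ is computed from the same
singular values.

\section{Conclusion}\label{sec:concl}

The $H^1$-error of best low-rank approximation can be bounded by singular
values alone, with no further regularity, provided they enter through their
geometric means. For $d=2$ these means give the exact worst-case error in the
injective norms, and the worst-case $H^1$-error up to absolute factors in rank
and error. In the Tucker format the dimension enters only through a factor
$\sqrt d$ and a sum of $d$ tails. By \eqref{eq:lower} and Corollary
\ref{cor:exp}, $E_r(u)=O(\exp(-cr^\beta))$ for some $c>0$ if and only if all
the sequences $\sigma^j$ and $\bar\sigma^j$ decay in this way, possibly with
another $c$.

Our optimality statements concern the worst case over a class. We do not claim
quasi-optimality for each individual function. For $d=2$, the order of the
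worst-case $H^1$-error at exactly the rank $r$ is not determined for general
sequences. For $d>2$, the best rank factor in Theorem \ref{thm:tucker} lies
between $2$ and $4$, and we do not know its value. Whether a bound of this kind
holds for hierarchical formats, with a rank factor independent of the depth of
the tree, is also left open.

\appendix
\section{Proof of Lemma \ref{lem:tri}}\label{sec:app}

\begin{proof}
\textbf{I.} Let $\lambda\geq2$ be an integer and
$\hat\chi_n:=\chi_n/\|\chi_n\|_1$. Implicit constants below do not depend on
$\lambda$. Define functions $f_i$ on $\Omega_1$ and $h_i$ on $\Omega_2$ by
\begin{align*}
    f_i&:=\lambda^{2N+1}\hat\chi_{\lambda^{2i}},&
    h_i&:=\lambda^{-2N-1}\chi_{\lambda^{2i-1}},&&1\leq i\leq N,\\
    f_i&:=\chi_{\lambda^{2i}},&
    h_i&:=\hat\chi_{\lambda^{2i+1}},&&N<i\leq2N.
\end{align*}
Both systems are orthogonal in $L^2$ and in $H^1$. The products
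$b_{ik}:=f_i\otimes h_k$ satisfy
\[
\begin{array}{lll}
    \|b_{ik}\|_{e_1}=1,&\|b_{ik}\|_{e_2}\sim\lambda^{2(k-i)-1},\quad&
    i,k\leq N,\\[2pt]
    \|b_{ik}\|_{e_2}=1,&\|b_{ik}\|_{e_1}\sim\lambda^{2(i-k)-1},&i,k>N,\\[2pt]
    \|b_{ik}\|_{e_2}\sim\lambda^{2N+1-2i},\quad&&i\leq N<k,\\[2pt]
    \|b_{ik}\|_{e_1}\sim\lambda^{2i-2N-1},&&k\leq N<i.
\end{array}
\]
Let $\mathcal Z$ be the set of pairs $(i,k)$ with $k\leq i\leq N$ or
$N<i\leq k$, and put $m_{ik}:=\max_j\|b_{ik}\|_{e_j}$. Then $m_{ik}\geq1$ on
$\mathcal Z$ and $m_{ik}\gtrsim\lambda$ outside $\mathcal Z$.

\textbf{II.} The matrix $R:=R^1\oplus(R^2)^\top$ is supported in $\mathcal Z$.
Put $u_\lambda:=\sum_{i,k}R_{ik}b_{ik}$. The singular values of $u_\lambda$ in
$H^{e_j}$ are the union of those of its two diagonal blocks. Block $j$ has the
singular values of $R^j$, and the other block has norm $O(1/\lambda)$. Since
$\rank u_\lambda\leq2N$ and $s^j_{2N}>0$, we have $u_\lambda\in\B(s^1,s^2)$ for
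large $\lambda$.

\textbf{III.} Fix one of the norms $\|\cdot\|_\vee$ and $\|\cdot\|_1$. Let
$v_\lambda$ have rank at most $r$, with an error within $1/\lambda$ of the best
one in this norm. These errors are bounded, as comparison with zero shows.
After a cosine projection we may assume
$v_\lambda=\sum_{i,k}A^\lambda_{ik}b_{ik}$ with $\rank A^\lambda\leq r$. An
operator norm dominates every matrix entry in orthonormal bases, so
\[
    m_{ik}|R_{ik}-A^\lambda_{ik}|
    \leq\|u_\lambda-v_\lambda\|_\vee\leq\|u_\lambda-v_\lambda\|_1.
\]
Thus the matrices $A^\lambda$ are bounded, and their entries outside
$\mathcal Z$ tend to zero. Along a subsequence they converge to a matrix $A$ of
rank at most $r$ supported in $\mathcal Z$. Being a direct sum of two
triangular matrices, $A$ has at most $r$ nonzero diagonal entries. The $b_{ik}$
are orthogonal in $H^1(\Omega)$, and $\|b_{ii}\|_1\geq m_{ii}\geq1$. Along the
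subsequence we therefore obtain
\begin{align*}
    \liminf\|u_\lambda-v_\lambda\|_\vee
    &\geq\max_i|R_{ii}-A_{ii}|\geq\delta_{r+1},\\
    \liminf\|u_\lambda-v_\lambda\|_1^2
    &\geq\sum_i|R_{ii}-A_{ii}|^2\geq\sum_{k=r+1}^{2N}\delta_k^2.
\end{align*}
The two choices of norm give the two claims.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AN1}
{\sc Ali, M., and Nouy, A.}
\newblock Singular value decomposition in Sobolev spaces: Part I.
\newblock {\em Z. Anal. Anwend. 39} (2020), 349--369.
\newblock Numbering as in arXiv:1809.11001.

\bibitem{AN2}
{\sc Ali, M., and Nouy, A.}
\newblock Singular value decomposition in Sobolev spaces: Part II.
\newblock {\em Z. Anal. Anwend. 39} (2020), 371--394.
\newblock Numbering as in arXiv:1912.11293.

\bibitem{BD}
{\sc Bachmayr, M., and Dahmen, W.}
\newblock Adaptive low-rank methods: problems on Sobolev spaces.
\newblock {\em SIAM J. Numer. Anal. 54} (2016), 744--796.

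\bibitem{DPW}
{\sc DeVore, R., Petrova, G., and Wojtaszczyk, P.}
\newblock Greedy algorithms for reduced bases in Banach spaces.
\newblock {\em Constr. Approx. 37} (2013), 455--466.

\bibitem{DSZ}
{\sc Druskin, V., Simoncini, V., and Zaslavsky, M.}
\newblock Adaptive tangential interpolation in rational Krylov subspaces for
MIMO dynamical systems.
\newblock {\em SIAM J. Matrix Anal. Appl. 35} (2014), 476--498.

\bibitem{HB}
{\sc Hackbusch, W.}
\newblock {\em Tensor Spaces and Numerical Tensor Calculus}.
\newblock Springer, Heidelberg, 2012.

\bibitem{Horn}
{\sc Horn, A.}
\newblock On the eigenvalues of a matrix with prescribed singular values.
\newblock {\em Proc. Amer. Math. Soc. 5} (1954), 4--7.

\bibitem{JHL}
{\sc Jiang, Y., Hager, W.~W., and Li, J.}
\newblock The geometric mean decomposition.
\newblock {\em Linear Algebra Appl. 396} (2005), 373--384.

\bibitem{KL}
{\sc Karnin, Z., and Liberty, E.}
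\newblock Online PCA with spectral bounds.
\newblock In {\em Proceedings of the 28th Conference on Learning Theory}
(2015), PMLR 40, pp.~1129--1140.

\bibitem{P}
{\sc Pisier, G.}
\newblock Interpolation between $H^p$ spaces and non-commutative
generalizations. I.
\newblock {\em Pacific J. Math. 155} (1992), 341--368.

\bibitem{U}
{\sc Uschmajew, A.}
\newblock Regularity of tensor product approximations to square integrable
functions.
\newblock {\em Constr. Approx. 34} (2011), 371--391.

\end{thebibliography}

\end{document}
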